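# On the Worst-Case Lock-in Probability of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

A stochastic approximation with bounded martingale difference noise may fail to converge to a stable equilibrium even after entering its domain of attraction. For smooth drift and regularly decreasing stepsizes, we determine the largest possible probability of such a failure up to a factor $1+o(1)$. The formula holds in every dimension, at almost every point from which the cheapest escape leads directly to a saddle separating two domains of attraction. It is uniform up to the separating surface.

## 1. Introduction

Consider the recursion in $\mathbb R^d$ given by

$$X(n+1)=X(n)+a(n)[h(X(n))+M(n+1)],\tag{1.1}$$

adapted to a filtration $\{\mathcal F_n\}$. The noise is only known to satisfy

$$E[M(n+1)\mid\mathcal F_n]=0,\qquad \|M(n+1)\|\le\sigma(X(n)),\tag{1.2}$$

for a given function $\sigma$. Let $x^*$ be an asymptotically stable equilibrium of the o.d.e.

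$$\dot x(t)=h(x(t)),\tag{1.3}$$

with domain of attraction $O$. Lock-in is the event $X(m)\to x^*$. Define

$$Q_n(x)=\sup P\big(X(m)\not\to x^*\mid X(n)=x\big),$$

where the supremum is over all noise sequences satisfying (1.2). Then $1-Q_n(x)$ is the best lower bound on the lock-in probability that (1.2) permits.

Motivated by learning algorithms and by the economics of increasing returns [1], Borkar [5, Theorem 3.1] proved that $Q_n=o(b(n))$ on compact subsets of $O$, where $b(n)=\sum_{m\ge n}a(m)^2$. His proof gives $Q_n\le 2d\exp(-C/b(n))$, with $C$ obtained from the Gronwall inequality. Related estimates appear in [2]. Later work has allowed noise with exponential tails [12, 19], Markov noise [13] and set-valued drift [20]. There are also time-uniform bounds for problems with a single, globally stable equilibrium [7, 15]. Large deviations theory gives variational expressions for the exponents [9, 11, 14], but these leave a factor $\exp(o(1/a(n)))$ undetermined.

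We find $Q_n$ itself, up to a factor $1+o(1)$. For instance, if $a(n)=1/(n+1)$, then under the hypotheses of Section 2,

$$Q_n(x)\sim A(x)\sqrt{\frac{a(n)}{\pi W(x)}}\;e^{-W(x)/a(n)}.\tag{1.4}$$

Here $W$ is the value of a deterministic control problem, and $\log A$ is an explicit integral along its optimal path. None of the exponent, the power of $a(n)$ and the constant can be improved. The general formula also covers stepsizes that are not square-summable, and starting points that approach $\partial O$ as $n$ grows.

For sums and martingales without drift, the polynomial factor missing from Hoeffding's inequality was recovered by Talagrand [18] and Bentkus [3]. For a fixed small-noise diffusion, Fleming and James [10] obtained expansions of exit probabilities where the action is smooth. We also borrow the idea of composing the normal distribution function with a smooth phase near a saddle, used formally in [16] and rigorously in [4]. In our problem the noise has no prescribed law and need not be Markov, so we must optimize over it, accurately enough to retain the constant over an infinite horizon.

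Section 2 analyses the control problem. Section 3 contains the main result, and Section 4 discusses its scope. We close this section with two examples.

**Example 1: Gradient descent in a double well.** Let $h=-\nabla f$, where $f$ is smooth, $\nabla f$ grows at most linearly, and $x\cdot\nabla f(x)\ge c\|x\|^2$ for large $\|x\|$ and some $c>0$. Suppose that the critical points are two minima and a nondegenerate saddle of index one joined to both. If $\sigma>\|\nabla f\|$, then (1.4) holds at almost every point of either domain of attraction.

**Example 2: Competing technologies.** In the urn model of [1], $a(n)=1/(n+1)$ and $h(x)=p(x)-x$, and we may take $\sigma=1$. Suppose that $p$ is smooth, has values in $(0,1)$, and has several fixed points, with $p'\ne1$ at each. The upper bound in (1.4) then applies to almost every initial market share. It remains valid if customers split their purchases in any history-dependent way with conditional mean $p(X(n))$.

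## 2. Escape analysis

We assume that $h$ and $\sigma>0$ are $C^\infty$ and grow at most linearly. Any noise satisfying the condition $\|M(n+1)\|\le K_1(1+\|X(n)\|)$ of [5] satisfies (1.2) for such a $\sigma$. The stepsizes are positive and nonincreasing, with

$$a(n)\log n\to0,\qquad k(n):=\frac1{a(n+1)}-\frac1{a(n)}\to\kappa\in[0,\infty).\tag{2.1}$$

This includes $a(n)=c(n+1)^{-\alpha}$ for all $0<\alpha\le1$. Put $t(n)=\sum_{m<n}a(m)$. Then $t(n)\to\infty$, and

$$\frac{a(n)}{a(m)}=(1+o(1))e^{\kappa(t(m)-t(n))},\qquad \sum_{m\ge n}e^{-w/a(m)}=e^{-(w+o(1))/a(n)}.\tag{2.2}$$

The first relation holds for bounded $t(m)-t(n)$, and the second for every $w>0$.

A *path* is a solution of $\dot\varphi=h(\varphi)+\sigma(\varphi)u$ with a measurable control satisfying $\|u(t)\|\le1$. It *escapes* if it does not converge to $x^*$. Define

$$H(x,p)=h(x)\cdot p+\log\cosh(\sigma(x)\|p\|),\qquad \ell(u)=\sup_p\,(p\cdot u-\log\cosh\|p\|).$$

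The function $H$ is smooth, $H_{pp}$ is positive definite, and $\ell(u)\ge\|u\|^2/2$. Let $k_n(t)=k(m)$ for $t(m)\le t(n)+t<t(m+1)$, and set

$$J^n(\varphi)=\int_0^\infty e^{\int_0^tk_n}\,\ell(u(t))\,dt,\qquad J(\varphi)=\int_0^\infty e^{\kappa t}\ell(u(t))\,dt.$$

We write $J_T$ for the last integral restricted to $[0,T]$, and put $J_T=\infty$ for functions that are not paths. Let $W_n(x)$ and $W(x)$ be the infima of $J^n$ and $J$ over escaping paths from $x$. An escaping path attaining $W(x)$ is *optimal*. If $a(n)=c/(n+1)$, then $W_n=W$.

Put $W^\dagger=\infty$ if $\kappa>0$, and $W^\dagger=W(x^*)$ if $\kappa=0$. In the latter case, the condition $W(x)<W^\dagger$ says that escaping directly is cheaper than first relaxing to $x^*$.

A *gate* is a hyperbolic equilibrium $s$ of (1.3) with a one-dimensional unstable manifold, one branch of which tends to $x^*$ and the other to a different asymptotically stable equilibrium. Let $\Gamma$ be the union of the stable manifolds of the gates.

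Let $O_1$ be the set of $x\in O$ such that $W(x)<W^\dagger$ and every optimal path from $x$ has a gate as a limit point. The remark at the end of this section gives a simple condition under which the second requirement is automatic. A point of $O_1$ is *regular* if $W$ is $C^\infty$ near it. We denote the set of regular points by $R$.

Finally, define the smooth function

$$\Lambda(x,r,q,k)=\frac{kr}2-\frac{H(x,-rq)}r=h\cdot q+\frac r2\big(k-\sigma^2\|q\|^2\big)+O(r^3),$$

and write $r_+=\max(r,0)$.

**Theorem 2.1.** *(i) The set $R$ is open and contains Lebesgue-almost every point of $O_1$.*

*(ii) Each $x_0\in R\cup\Gamma$ lies in an open set $G$ carrying a smooth function $\rho$ such that*

$$\nabla\rho\ne0,\qquad \Lambda(x,\rho,\nabla\rho,\kappa)=0,\qquad W=\rho_+^2/2<W^\dagger.\tag{2.3}$$

*The points of $G$ with $\rho>0$, $\rho=0$ and $\rho<0$ lie, respectively, in $R$, in $\Gamma$ and in the domain of attraction of another equilibrium. The trajectories of $g(x)=H_p(x,-\rho\nabla\rho)$ stay in $G$ and converge to a gate $s\in G$, which is a linearly stable zero of $g$. Where $\rho\ge0$, they are the only optimal paths.*

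*(iii) Let $K\subset G$ be compact. For large $n$ there are smooth functions $\rho_n$ near $K$ with $W_n=(\rho_n)_+^2/2$ and $\rho_n=(1+o(1))\rho$ on $K$. Moreover, in every $C^j(K)$,*

$$\rho_n-\rho=O\Big(\sup_{m\ge n}|k(m)-\kappa|\Big),\qquad \rho_{n+1}=\rho_n-a(n)\Lambda(\cdot,\rho_n,\nabla\rho_n,k(n))+o(a(n)^2).\tag{2.4}$$

Several lemmas precede the proof. All probability estimates are uniform over noises satisfying (1.2), and hold conditionally on $\mathcal F_n$. Let $\bar x_n$ be the piecewise linear function with $\bar x_n(t(m)-t(n))=X(m)$ for $m\ge n$. The first lemma is a standard upper bound; compare [9].

**Lemma 2.2.** *Let $K$ be compact and $F\subset C([0,T];\mathbb R^d)$ closed. If $w<\inf\{J_T(\varphi):\varphi\in F,\ \varphi(0)\in K\}$, then $P(\bar x_n\in F)\le e^{-w/a(n)}$ for $X(n)\in K$ and $n$ large.*

**Proof.** By the growth conditions, $\bar x_n$ lies in a fixed compact set of uniformly Lipschitz functions. On this set, $J_T$ is the supremum of the continuous functionals

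$$I_\xi(\varphi)=\int_0^Te^{\kappa t}[\xi\cdot\dot\varphi-H(\varphi,\xi)]\,dt,\qquad \xi\in C^1.$$

Convexity and (1.2) give $E[e^{p\cdot M(m+1)}\mid\mathcal F_m]\le\cosh(\sigma(X(m))\|p\|)$. Applying this successively with $p=\xi(t(m)-t(n))$, and using (2.2), we get

$$E\exp\big(I_\xi(\bar x_n)/a(n)\big)\le e^{o(1/a(n))}.$$

For some $w'>w$, finitely many sets $\{I_\xi>w'\}$ cover the relevant part of $F$. Markov's inequality completes the proof. □

If $s$ is a gate and $U$ a sufficiently small open ball about it, the local unstable manifold meets $\partial U$ in two points $s_\pm$. We label them so that $s_+\in O$. Let $C_\pm$ be small closed balls about $s_\pm$, contained in the respective domains of attraction.

**Lemma 2.3.** *(i) For compact $K\subset O$ there is $\eta>0$ such that paths from $K$ with $\int_0^\infty\ell(u)\le\eta$ converge to $x^*$, and $Q_n\le e^{-\eta/a(n)}$ on $K$ for large $n$. Also, $X(m)\to x^*$ a.s. on $\{X(m)\in K\text{ infinitely often}\}$. The same statements hold for any asymptotically stable equilibrium.*

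*(ii) There are a neighbourhood $U'\subset U$ of $s$ and $\eta>0$ such that a path from $U'$ with $\int_0^\infty\ell(u)\le\eta$ can first leave $U$ only in $C_+\cup C_-$. If $X(n)\in U'$ and $n$ is large, the iterates first leave $U$ elsewhere with probability at most $e^{-\eta/a(n)}$.*

**Proof.** Fix a compact set, a horizon and an accuracy $\delta$. By the Gronwall inequality, a path from this set with sufficiently small $\int\ell(u)$ tracks (1.3) to this accuracy over this horizon. By Lemma 2.2 and (2.2), so does every $\bar x_m$, $m\ge n$, that starts in the set, outside an event of probability $e^{-\eta/a(n)}$. In particular, tracking eventually holds for every horizon and accuracy, both for paths with $\int\ell(u)<\infty$ and, almost surely, for the iterates.

For (i) we argue as in [5]. Enlarge $K$ to contain the $2\delta$-ball about $x^*$. Choose $T$ so that solutions of (1.3) from $K$ are within $\delta$ of $x^*$ from time $T$ on. Repeated tracking over the horizon $2T+1$ keeps the trajectory within $2\delta$ of $x^*$ from time $T$ on. Eventual tracking with arbitrarily small $\delta$ then gives convergence.

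For (ii), a backward orbit contained in $\bar U$ lies on the local unstable manifold. By compactness, we can therefore choose $T$ large and $\delta$ small with the following property. A solution of (1.3) that spends time at least $T$ within $\delta$ of $U$, and ends within $2\delta$ of $\partial U$, ends at a point whose $\delta$-ball lies in $C_+\cup C_-$. Take $U'$ so small that tracking prevents exit before time $T+1$. Now apply tracking from a time between $T$ and $T+1$ before the exit. □

**Lemma 2.4.** *Let $n_j\to\infty$, where $n_j=\infty$ is allowed and $J^\infty=J$. Suppose that the paths $\varphi_j$ escape, $\varphi_j(0)\to x$, and $J^{n_j}(\varphi_j)\to w<W^\dagger$. Then a subsequence converges locally uniformly to an escaping path $\varphi$ with $J(\varphi)\le w$. If $w\le W(x)$, then $\varphi$ is optimal and, along this subsequence,*

$$\lim_{T\to\infty}\limsup_j\int_T^\infty\ell(u_j)\,dt=0.$$

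**Proof.** Weak compactness of the controls and convexity of $\ell$ give a limit path with $J_T(\varphi)\le\liminf J_T(\varphi_j)$ for every $T$. Since $k_n\to\kappa$ uniformly, $J(\varphi)\le w$.

There are a ball $B$ about $x^*$ and a time $T_1$ such that $\varphi_j$ avoids $B$ after $T_1$ for all large $j$. For $\kappa>0$, this follows from Lemma 2.3(i) on choosing $e^{\kappa T_1}\eta>w$. For $\kappa=0$, points near $x^*$ can be reached from $x^*$ at small cost, so $\inf_BW>w$ for small $B$. The claim follows because the weights in $J^n$ are at least one.

Hence $\varphi$ escapes. If $w\le W(x)$, then $J_T(\varphi)\uparrow w$, which gives the last assertion. □

In particular, optimal paths exist whenever $W(x)<W^\dagger$.

We next consider the equation

$$\partial_t\rho+\Lambda(x,\rho,\nabla\rho,k(t))=0.\tag{2.5}$$

If $\rho(t,x)$ solves it and $p=-\rho\nabla\rho$, then along any path,

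$$\frac d{dt}\Big(\tfrac12e^{\int_0^tk}\rho^2\Big)=e^{\int_0^tk}\,[H(\varphi,p)-p\cdot\dot\varphi]\ge-e^{\int_0^tk}\ell(u),\tag{2.6}$$

with equality exactly when $\dot\varphi=H_p(\varphi,p)$. The characteristic system of (2.5) is

$$\dot x=\Lambda_q=H_p(x,-rq),\qquad \dot r=q\cdot\Lambda_q-\Lambda,\qquad \dot q=-\Lambda_x-q\Lambda_r.\tag{2.7}$$

Direct differentiation shows that solutions of its variational equation satisfy

$$\frac d{dt}(\delta r-q\cdot\delta x)=-\Lambda_r\,(\delta r-q\cdot\delta x).\tag{2.8}$$

**Lemma 2.5.** *Part (ii) of Theorem 2.1 holds for $x_0\in\Gamma$.*

**Proof.** Let $s$ be the gate to which $x_0$ is attracted. Let $\lambda>0$ and $\lambda_2,\dots,\lambda_d$ be the eigenvalues of $Dh(s)$. Choose $q_0$ with

$$Dh(s)^{\mathsf T}q_0=\lambda q_0,\qquad \sigma(s)^2\|q_0\|^2=\kappa+2\lambda,$$

and with positive inner product with the unstable direction leading to $x^*$. For $k=\kappa$, the point $(s,0,q_0)$ is an equilibrium of (2.7), at which $\Lambda_r=-\lambda$. The linearization is

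$$\begin{aligned}
\delta\dot r&=-(\kappa+\lambda)\delta r,\\
\delta\dot x&=Dh\,\delta x-\sigma^2q_0\,\delta r,\\
\delta\dot q&=(\lambda I-Dh^{\mathsf T}+\sigma^2q_0q_0^{\mathsf T})\delta q+(\text{terms in }\delta x,\delta r).
\end{aligned}$$

The last block has eigenvalues $\kappa+2\lambda$ and $\lambda-\lambda_i$, all with positive real part. Thus the equilibrium is hyperbolic, with $d$ stable eigenvalues. On the stable subspace, $\delta q$ is determined by $(\delta x,\delta r)$. Also $q_0\cdot\delta x-\delta r$ vanishes there, because it grows at rate $\lambda$.

The local stable manifold is therefore a smooth graph $(x,\rho(x),q(x))$. Tangent vectors to the stable manifold stay bounded under the flow, so (2.8) forces $\delta r=q\cdot\delta x$ on the whole manifold. Hence $q=\nabla\rho$. Applying the same identity to the vector field (2.7) gives $\Lambda=0$. The flow on the graph projects to that of $g$, so $s$ is linearly stable for $g$. The equation $\Lambda=0$ also gives

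$$h\cdot\nabla\rho=\tilde\lambda\rho,\tag{2.9}$$

with $\tilde\lambda$ smooth and $\tilde\lambda(s)=\lambda$. From now on, we take $U$ and $C_\pm$ so small that $\tilde\lambda\ge\lambda/2$ on $\bar U$ and $\pm\rho>0$ on $C_\pm$.

We next extend $\rho$ along the orbit of $x_0$ under (1.3). By (2.9), this orbit eventually lies in $\{\rho=0\}$. Lift it to the graph and run (2.7) backwards. Then $r=0$, the $x$-component retraces the orbit, and

$$\dot q=-Dh^{\mathsf T}q+\tfrac12(\sigma^2\|q\|^2-\kappa)q.$$

Thus $q$ neither vanishes nor blows up in finite backward time.

Along this lift, a tangent vector to the stable manifold with $\delta x=0$ has $\delta r=0$. At $r=0$ the variational equations for $(\delta x,\delta r)$ are closed. These components therefore remain zero until the local graph is reached, so the vector is zero. Projection onto $x$ is thus a local diffeomorphism along the compact closure of the lift, and is injective on that closure. This extends $\rho$, with $\nabla\rho\neq0$, to a neighbourhood of the closure $\Gamma_0$ of the orbit of $x_0$.

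Let $x$ be close to $\Gamma_0$. Its orbit under (1.3) enters $U'$, and $\rho$ keeps its sign by (2.9). If $\rho(x)=0$, the orbit is also one of $g$ and tends to $s$. Otherwise it leaves $U$ through $C_+$ or $C_-$, according to that sign.

Suppose that $\rho(x)>0$. By (2.6), the $g$-trajectory from $x$ costs at most $\rho(x)^2/2$. Any escaping path with at most this small cost stays near $\Gamma_0$ until it enters $U'$. By Lemma 2.3, it then stays in $U$ or leaves through $C_-$. If it meets $\{\rho=0\}$ on the way, (2.6) shows that it costs at least $\rho(x)^2/2$. Otherwise it remains in $U\cap\{\rho>0\}$, and (2.9) gives

$$\rho(\varphi(T))\le C\int_T^\infty e^{-\lambda(t-T)/2}\|u\|\,dt\le C'\Big(\int_T^\infty\ell(u)\,dt\Big)^{1/2}.\tag{2.10}$$

Then $e^{\kappa T}\rho(\varphi(T))^2\to0$, and (2.6) gives the same lower bound. Hence $W=\rho_+^2/2$ near $\Gamma_0$.

Since $s$ is stable for $g$, we can choose $G$ to be a sufficiently small forward invariant neighbourhood of $\Gamma_0$ attracted to $s$. Uniqueness of the optimal paths follows from the equality case of (2.6). □

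**Proof of Theorem 2.1.** The first three steps adapt classical regularity arguments of optimal control; see [6]. For each gate $s$, let $G_s$ be the set given by Lemma 2.5 for $x_0=s$.

*Step 1: optimal paths.* Let $\varphi$ be optimal from $x\in O_1$, with $\varphi(T)\in G_s$. It minimizes $J_T+e^{\kappa T}W(\varphi(T))$, and the terminal cost is $C^1$ near $\varphi(T)$. The maximum principle for problems with a free endpoint gives

$$\dot\varphi=H_p(\varphi,p),\qquad \dot p=-H_x(\varphi,p)-\kappa p,\qquad p(T)=-\nabla W(\varphi(T)).\tag{2.11}$$

If $p$ vanished at one time, it would vanish identically. Then $\varphi$ would solve (1.3), giving $\varphi(T)\in G_s\cap O$, where $\nabla W\ne0$. So $p$ never vanishes. It follows that $\varphi$ stays in $O$, and follows $g$ to $s$ after time $T$.

For $t\le T$, use the control of $\varphi$ on $[t,T]$ from starting points near $\varphi(t)$, and add the terminal cost. This gives a smooth function touching $W$ from above at $\varphi(t)$. Its gradient there is $-p(t)$, and its Hessian is bounded uniformly in $t\le T$.

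*Step 2: regular points.* If $x\in R$, Step 1 gives $p(0)=-\nabla W(x)$, so the optimal path is unique. By Lemma 2.4, optimal paths from nearby points also enter $G_s$. Hence the set $R_s$ of regular points whose optimal path tends to $s$ is open.

Let $\varphi_y$ be the optimal path from $y$ near $x$. By (2.11), both $\varphi_y(t)$ and

$$W(\varphi_y(t))=e^{-\kappa t}\big(W(y)-J_t(\varphi_y)\big)$$

are smooth in $y$. As long as $Y(t)=\partial_y\varphi_y(t)|_{y=x}$ is invertible, $W$ is smooth near $\varphi_x(t)$. Its Hessian $S(t)$ there satisfies

$$\dot Y=(H_{px}-H_{pp}S)Y,\qquad \dot S=H_{xx}-H_{xp}S-SH_{px}-\kappa S+SH_{pp}S.$$

Since $SH_{pp}S\ge0$, the matrix $S$ is bounded below on bounded time intervals. Step 1 bounds it above. By Liouville's formula, $Y$ never becomes singular. Thus $\varphi_x(t)\in R_s$ for all $t$.

Differentiating $W$ along the optimal path gives $H(x,-\nabla W)=\kappa W$. Part (ii) now follows for $x_0\in R_s$ by taking $G=R_s\cup G_s$, with $\rho=\sqrt{2W}$ on $R_s$.

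*Step 3: full measure.* For a gate $s$, an integer $T\ge1$ and $y\in G_s\cap O$, solve (2.11) backwards from $\varphi(T)=y$. The map $y\mapsto\varphi(0)$ is smooth. There are countably many such maps, and their critical values form a null set by Sard's theorem.

Cover their noncritical points by countably many open sets on which they are diffeomorphisms. On each image, $J_T(\varphi)+e^{\kappa T}W(y)$ defines a smooth function $w_i\ge W$. The first variation formula gives $\nabla w_i=-p(0)$. The sets $\{w_i=w_j,\ \nabla w_i\ne\nabla w_j\}$ are also null.

Take $x\in O_1$ outside all these null sets. Each optimal path from $x$ corresponds to some $i$ with $w_i(x)=W(x)$. These paths all have the same $p(0)$, so they coincide. Since $W\le w_i$, Lemma 2.4 shows that optimal paths from nearby points are close to this one on $[0,T]$. They therefore belong to the same local inverse, and $W=w_i$ near $x$. This proves (i).

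*Step 4: variable $k$.* For $x\in G$, let $y_x$ be the lift $(\varphi,\rho(\varphi),\nabla\rho(\varphi))$ of its $g$-trajectory. It solves (2.7) with $k=\kappa$.

We use the following fact about exponential dichotomies [8]. If a continuous matrix function $B(t)$ tends to a hyperbolic matrix with $d$ stable eigenvalues, then $\dot y=B(t)y+f$ has a bounded solution on $[0,\infty)$ for every $f\in L^\infty$. Moreover, the bounded solutions for $f=0$ form a space of dimension $d$.

For the linearization along $y_x$, this space consists of the derivatives of $y_x$ with respect to $x$. A bounded solution is therefore uniquely determined by $f$ and the $x$-component of its initial value. We can thus apply the implicit function theorem in the space of bounded Lipschitz functions. For $x$ in a compact subset of $G$ and $k$ close to $\kappa$ in $L^\infty$, it gives a unique solution $y_{x,k}$ of (2.7) that starts above $x$ and stays uniformly close to $y_x$. This solution depends smoothly on $(x,k)$.

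Let $\rho^k(x)$ be its initial $r$-component. By (2.8), its initial $q$-component is $\nabla\rho^k(x)$. The map $x\mapsto y_x$ is locally Lipschitz in the supremum norm, so uniqueness shows that time shifts of these solutions belong to the same family. The equation for $\dot r$ then shows that $\rho(t,x)=\rho^{k(t+\cdot)}(x)$ solves (2.5) when $k=k_n$. This function is continuous, and is smooth on each time interval on which $k_n$ is constant.

Put $\rho_n=\rho^{k_n}$. Smooth dependence on $k$ gives the first part of (2.4). By (2.5) and (2.3), $\partial_t\rho$ tends uniformly to zero in every $C^j$ as $n\to\infty$. So does

$$\partial_t^2\rho=-\Lambda_r\,\partial_t\rho-\Lambda_q\cdot\nabla\partial_t\rho$$

on the intervals of constancy. This gives the second part of (2.4).

If $\rho^k(x)=0$, then $r\equiv0$ along $y_{x,k}$. Its $x$-component then solves (1.3) and eventually stays in $U$, so $\rho(x)=0$ by (2.9). As $\nabla\rho\ne0$ and $\rho^k$ is $C^1$-close to $\rho$, the two functions have the same zeros, and $\rho^k=(1+o(1))\rho$.

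It remains to identify $W_n$, which vanishes where $\rho\le0$. Where $\rho>0$, the path given by $y_{x,k_n}$ escapes, and (2.6) gives $W_n\le\rho_n^2/2$. Suppose that there are $n_j\to\infty$, points $x_j\to x$ in $K\cap\{\rho\geq 0\}$, and escaping paths $\varphi_j$ from $x_j$ with $J^{n_j}(\varphi_j)<\rho_{n_j}(x_j)^2/2$. By Lemma 2.4, a subsequence follows the optimal path from $x$ into $U'$, with arbitrarily small remaining cost. By Lemma 2.3, these paths then stay in $U$ or leave through $C_-$. As in Lemma 2.5, (2.6) and (2.10) give $J^{n_j}(\varphi_j)\ge\rho_{n_j}(x_j)^2/2$, a contradiction. □

**Remark.** Suppose that $x\cdot h(x)\le-c\|x\|^2$ for large $\|x\|$ and some $c>0$, and that every solution of (1.3) in $\partial O$ tends to a gate. Then

$$O_1=\{x\in O:W(x)<W^\dagger\}.$$

Indeed, outside a large ball, $\frac d{dt}\log\|\varphi\|\le-c+C\|u\|\le C'\ell(u)$, so optimal paths are bounded. They stay in $\bar O$, since their control vanishes after they meet $\partial O$. By Lemma 2.3 and its proof, their limit sets avoid $O$ and are forward invariant under (1.3). Each limit set therefore contains a gate. This covers both examples of Section 1, after a smooth extension of $p$ in Example 2.

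## 3. Lock-in probability

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. On $R$, put $\nu=\nabla W/\|\nabla W\|$, so that $g=h-\sigma\tanh(\sigma\|\nabla W\|)\nu$. Define

$$\Theta=\frac\kappa2+\Big(\kappa+\frac1{2W}\Big)g\cdot\nabla W+\frac12g^{\mathsf T}\nabla^2W\,g+\frac{\sigma^2\,\nu^{\mathsf T}\nabla^2W\,\nu}{2\cosh^2(\sigma\|\nabla W\|)}.$$

For $x\in R$ with optimal path $\varphi_x$, let

$$A(x)=\exp\Big(-\int_0^\infty\Theta(\varphi_x(t))\,dt\Big),$$

and put $A=1$ on $\Gamma$. We shall see that the integral converges and that $A$ is continuous on $R\cup\Gamma$.

**Theorem 3.1.** *As $n\to\infty$, uniformly for $x$ in compact subsets of $R\cup\Gamma$,*

$$Q_n(x)=(2+o(1))\,A(x)\,\bar\Phi\Big(\sqrt{2W_n(x)/a(n)}\Big).\tag{3.1}$$

*In particular, (3.1) holds at almost every point of $O_1$.*

We first record a logarithmic estimate, which needs no gates.

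**Lemma 3.2.** *If $K$ is compact and $w<\min(\inf_KW,W^\dagger)$, then $Q_n\le e^{-w/a(n)}$ on $K$ for large $n$.*

**Proof.** We may assume $w>0$. Take $w'>w$ satisfying the same inequality. As in Lemma 2.4, choose a ball $B$ about $x^*$, with $\bar B\subset O$, and $T_1$ such that $e^{\kappa T_1}\inf_{\bar B}W>w'$. Let $B'$ be a smaller concentric open ball, and let $n_1$ be the first index with $t(n_1)\ge t(n)+T_1$.

By compactness and lower semicontinuity, we can choose $T$ so large that:

- paths from $K$ avoiding $B'$ on $[T_1,T]$ have $J_T>w'$;
- paths from $\bar B$ avoiding $B'$ on $[0,T]$ have $J_T>e^{-\kappa T_1}w'$.

If lock-in fails, the iterates a.s. visit $B$ only finitely often, by Lemma 2.3. Either they make no visit from $n_1$ on, or their last visit is at some $m\ge n_1$. Apply Lemma 2.2 to $\bar x_n$ in the first case and to $\bar x_m$ in the second. Summing over $m$ with (2.2) gives the result. □

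Now fix $x_0\in R\cup\Gamma$, and take $G,\rho,s$ from Theorem 2.1. Extend $\nu$ to $G$ as $\nabla\rho/\|\nabla\rho\|$. For $\|u\|\le1$, put $v=h+\sigma u$ and

$$D_0=\frac{\kappa\rho}2+\nabla\rho\cdot v,\qquad D_1=-\frac{\kappa^2\rho}8+\frac\kappa2\nabla\rho\cdot v+\frac12v^{\mathsf T}\nabla^2\rho\,v.$$

Let $\langle\cdot\rangle$ denote the average over $u=\pm\nu$. By (2.3), $\langle e^{-\rho D_0}\rangle=1$ and $\langle ve^{-\rho D_0}\rangle=g$. Define the smooth functions

$$\gamma=\frac\kappa2+\Big\langle\int_0^{D_0}\theta e^{-\rho\theta}d\theta\Big\rangle,\qquad f=\Big\langle D_1e^{-\rho D_0}-\frac12\int_0^{D_0}\theta^2e^{-\rho\theta}d\theta\Big\rangle.$$

We have $\gamma>0$, since the two values of $D_0$ differ. With $\varphi_x$ denoting the $g$-trajectory from $x$, set

$$\psi(x)=\int_0^\infty\exp\Big(-\int_0^t\gamma(\varphi_x)\Big)f(\varphi_x(t))\,dt.$$

Because $s$ is linearly stable for $g$, all $x$-derivatives of $\varphi_x(t)$ are bounded in $t$, locally uniformly in $x$. Hence $\psi$ is smooth on $G$, and

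$$g\cdot\nabla\psi-\gamma\psi+f=0.\tag{3.2}$$

Integration by parts in $\theta$ gives

$$g\cdot\nabla\rho=-\gamma\rho,\qquad \rho f=\big\langle(\rho D_1+\tfrac12D_0^2)e^{-\rho D_0}\big\rangle-\gamma+\frac\kappa2.$$

Where $\rho>0$, we have $\rho D_1+\frac12D_0^2=\kappa\nabla W\cdot v+\frac12v^{\mathsf T}\nabla^2W\,v$. It follows that $\rho f=\Theta$ and $\rho\psi=\int_0^\infty\Theta(\varphi_x)\,dt$. Consequently,

$$A=e^{-\rho\psi}\quad\text{on }G\cap\{\rho\ge0\}.\tag{3.3}$$

For $0<|c|<1$, define

$$Z^c(n)=\frac{\rho_n(X(n))}{\sqrt{a(n)}}+\sqrt{a(n)}\,\big(\psi(X(n))+c\big),\qquad \nu_n=\frac{\nabla\rho_n}{\|\nabla\rho_n\|}.$$

The next lemma carries out the optimization over the noise.

**Lemma 3.3.** *Fix a compact $K\subset G$ and $0<c<1$. The following hold for $n$ large and $X(n)\in K$.*

*(i) For every noise satisfying (1.2), if $Z^{-c}(n)\ge c$, then*

$$E[\bar\Phi(Z^{-c}(n+1))\mid\mathcal F_n]\le\bar\Phi(Z^{-c}(n)).$$

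*(ii) If $M(n+1)=\pm\sigma(X(n))\nu_n(X(n))$ with equal conditional probabilities, then*

$$E[\bar\Phi(Z^{c}(n+1))\mid\mathcal F_n]\ge\bar\Phi(Z^{c}(n)).$$

**Proof.** Let $c'=\pm c$, $Z=Z^{c'}$, $\varepsilon=a(n)$ and $M(n+1)=\sigma u$. All functions are evaluated at $X(n)$. Write $Z(n+1)-Z(n)=\sqrt\varepsilon\,D(u)$.

Since $a(n)/a(n+1)=1+\varepsilon k(n)$, Taylor's formula and (2.4) give

$$D=\hat D+\varepsilon\Big[D_1+\nabla\psi\cdot v-\frac\kappa2(\psi+c')\Big]+o(\varepsilon),$$

where

$$\hat D=-\Lambda(\cdot,\rho_n,\nabla\rho_n,k(n))+\frac{k(n)\rho_n}2+\nabla\rho_n\cdot v.$$

The remainder is uniform on $K$, together with its first derivative in $u$. We also have the exact identity

$$\bar\Phi(Z(n+1))-\bar\Phi(Z(n))=\sqrt\varepsilon\,\Phi'(Z(n))F(u),$$

with

$$F(u)=-\int_0^{D(u)}\exp\Big(-[\rho_n+\varepsilon(\psi+c')]\theta-\frac{\varepsilon\theta^2}2\Big)d\theta.$$

Write $F=F_0+\varepsilon F_1$, where $F_0=-\int_0^{\hat D}e^{-\rho_n\theta}d\theta$. Then $F_1$ is uniformly Lipschitz in $u$. By the definition of $\Lambda$, we have $F_0(\nu_n)+F_0(-\nu_n)=0$. Expanding $F_1$ and using (3.2), we obtain

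$$\tfrac12[F(\nu_n)+F(-\nu_n)]=-\varepsilon[g\cdot\nabla\psi-\gamma(\psi+c')+f]+o(\varepsilon)=\varepsilon c'\gamma+o(\varepsilon).\tag{3.4}$$

Taking $c'=c$ proves (ii).

For (i), take $c'=-c$ and put $y=u\cdot\nu_n\in[-1,1]$. Let $L_i(y)$ be the affine function with $L_i(\pm1)=F_i(\pm\nu_n)$. The function $F_0$ depends only on $y$. Its second derivative in $y$ is

$$\rho_n\sigma^2\|\nabla\rho_n\|^2e^{-\rho_n\hat D}\ge2c_1\rho_n$$

for some $c_1>0$. Thus $F_0(u)\le L_0(y)-c_1\rho_n(1-y^2)$.

On the other hand, $u$ is within $\sqrt{2(1-y^2)}$ of one of $\pm\nu_n$. Hence $F_1(u)\le L_1(y)+C\sqrt{1-y^2}$. Adding these estimates and maximizing the error over $\sqrt{1-y^2}$ gives

$$F(u)\le L_0(y)+\varepsilon L_1(y)+C'\varepsilon^2/\rho_n.$$

Since $E[y\mid\mathcal F_n]=0$, the affine part has conditional mean (3.4), whatever the law of the noise. The hypothesis $Z^{-c}(n)\ge c$ implies $\rho_n\ge c\sqrt\varepsilon/2$. Therefore $E[F(u)\mid\mathcal F_n]\le-\varepsilon c\gamma+o(\varepsilon)<0$. □

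Choose $U$ and $C_\pm$ as in the proof of Lemma 2.5, with $\bar U\cup C_+\cup C_-\subset G$ and $x^*\notin\bar U$. Since (1.2) allows the noise to vanish, the iterates may stay in $U$ for ever. We treat this event by a second moment argument in the spirit of [17].

**Lemma 3.4.** *Almost surely on $\{X(m)\in U\text{ for all large }m\}$, we have $Z^c(m)\to0$.*

**Proof.** On compact subsets of $G$, (2.9) gives

$$\rho(X(i+1))=[1+a(i)\tilde\lambda(X(i))]\rho(X(i))+a(i)\nabla\rho(X(i))\cdot M(i+1)+O(a(i)^2).\tag{3.5}$$

Let $\zeta$ be the first time, after a fixed large index, at which the iterate is outside $U$. On $\{\zeta>m\}$, put $\Pi_j=\prod_{i=m}^{j-1}[1+a(i)\tilde\lambda(X(i))]$. Telescoping gives $\sum_{m\le i<\zeta}a(i)/\Pi_{i+1}\le2/\lambda$. Hence

$$Y:=\lim_j\frac{\rho(X(j\wedge\zeta))}{\Pi_{j\wedge\zeta}}=\rho(X(m))+N+O(a(m)),$$

where $N$ is a martingale limit with conditional mean zero and conditional variance $O(a(m))$.

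On $\{\zeta=\infty\}$ we have $Y=0$. The Cauchy–Schwarz inequality therefore gives

$$\big(|\rho(X(m))|-Ca(m)\big)_+^2\le C\big(\rho(X(m))^2+a(m)\big)P(\zeta<\infty\mid\mathcal F_m).$$

By Lévy's zero–one law, the last factor tends to zero a.s. on $\{\zeta=\infty\}$. Thus $\rho(X(m))=o(\sqrt{a(m)})$ there. The claim follows because $\rho_m=(1+o(1))\rho$. □

Let $\varphi^0$ be the optimal path from $x_0$. Given $T$ and $\delta$, let $\tau$ be the first $m\ge n$ at which one of the following occurs:

- an *early exit*: $t(m)-t(n)\le T$ and $\|X(m)-\varphi^0(t(m)-t(n))\|>\delta$;
- a *late exit*: $t(m)-t(n)>T$ and $X(m)\notin U$.

Let $\mathcal S$ be the event that $\tau=\infty$ or that there is a late exit with $X(\tau)\in C_-$. For a sequence $0\le\omega(m)\to0$, write

$$\Delta_m(y)=\exp\big(-(W(y)-\omega(m))_+/a(m)\big).$$

**Lemma 3.5.** *There are $T,\delta,\eta>0$ and a neighbourhood of $x_0$ with the following property. If $X(n)$ lies in this neighbourhood and $n$ is large, the iterates up to $\tau$ stay in a fixed compact subset of $G$, and*

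$$E[\Delta_\tau(X(\tau));\,\mathcal S^c]\le e^{-(W(x_0)+\eta)/a(n)}.\tag{3.6}$$

*Only the lower bound on $n$ depends on $\omega$.*

**Proof.** Take $U'$ and a constant $\eta_0$ from Lemma 2.3(ii), reducing $\eta_0$ so that $W\ge2\eta_0$ on $C_+$. Choose $T$ so that $\varphi^0(t)$ is interior to $U'$ for $t\ge T-1$, and $J_T(\varphi^0)>W(x_0)-\eta_0/2$.

Choose $\delta$ so that the closed $2\delta$-neighbourhoods of $\varphi^0([0,T])$ and $\varphi^0([T-1,T])$ lie in $G$ and $U'$, respectively. By lower semicontinuity, we may also require $J_T>W(x_0)-\eta_0/2$ for all paths within $2\delta$ of $\varphi^0$ on $[0,T]$.

By Lemma 2.2, the probability of no early exit is at most $\exp(-(W(x_0)-2\eta_0/3)/a(n))$. Given no early exit, a late exit outside $C_+\cup C_-$ has probability at most $e^{-\eta_0/a(n)}$. On $C_+$ we have $\Delta_\tau\le e^{-\eta_0/a(n)}$. Late exits thus contribute at most $2\exp(-(W(x_0)+\eta_0/3)/a(n))$ to (3.6).

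For early exits, there is $\eta_1>0$ such that

$$J_t(\varphi)+e^{\kappa t}W(\varphi(t))\ge W(x_0)+3\eta_1$$

whenever $\varphi(0)$ is near $x_0$, $t\le T$, and $\delta\le\|\varphi(t)-\varphi^0(t)\|\le2\delta$. Otherwise we could append nearly optimal continuations and use Lemma 2.4 to obtain a second optimal path from $x_0$.

Split the early exits into finitely many events according to

$$i\eta_1\le e^{\kappa(t(\tau)-t(n))}W(X(\tau))<(i+1)\eta_1.$$

By Lemma 2.2, the $i$th event has probability at most $\exp(-(W(x_0)+(2-i)\eta_1-o(1))/a(n))$. On it, (2.2) gives $\Delta_\tau(X(\tau))\le\exp(-(i\eta_1-o(1))/a(n))$. Summing proves the lemma. □

**Proof of Theorem 3.1.** By compactness, it suffices to treat $x=X(n)\in R\cup\Gamma$ in a small neighbourhood of $x_0$. There $\rho(x)\ge0$. Write

$$P_n=A(x)\bar\Phi\big(\rho_n(x)/\sqrt{a(n)}\big),$$

and fix $0<c<1$. Since $\Phi'(z)/\bar\Phi(z)=z_++O(1)$, (3.3) gives

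$$\bar\Phi(Z^{\pm c}(n))=(1+o(1))e^{\mp c\rho(x)}P_n.\tag{3.7}$$

Shrink the neighbourhood so that $W(x)\le W(x_0)+\eta/2$. The right side of (3.6) is then $o(P_n)$.

By Lemma 3.2, the continuity of $W$ on $G$ and the Gaussian tail bound, we can choose $\omega$ so that

$$Q_m(X(m))\le\Delta_m(X(m)),\qquad \bar\Phi(Z^c(m))\le\Delta_m(X(m))\tag{3.8}$$

on the compact set of Lemma 3.5.

*Upper bound.* Consider any noise satisfying (1.2), and put

$$Y(m)=\min\{1,\ \bar\Phi(Z^{-c}(m))/\bar\Phi(c)\}.$$

The process $Y(m\wedge\tau)$ is a supermartingale. Indeed, Lemma 3.3(i) applies when $Z^{-c}(m)\ge c$, and otherwise $Y(m)$ already has its maximal value.

On $\mathcal S$ its limit is 1. This follows from Lemma 3.4 if $\tau=\infty$, and from $\rho<0$ on $C_-$ otherwise. Thus $P(\mathcal S)\le Y(n)$. By (3.6) and (3.8), failure on $\mathcal S^c$ has probability $o(P_n)$. Hence

$$Q_n(x)\le\Big(\frac{e^{c\rho(x)}}{\bar\Phi(c)}+o(1)\Big)P_n.\tag{3.9}$$

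*Lower bound.* Let $\tau_0$ be the first $m$ with $n\le m<\tau$ and $Z^c(m)\le-c$, or $\infty$ if there is none. Use the noise of Lemma 3.3(ii) until $\tau\wedge\tau_0$, and zero noise afterwards. Then $\bar\Phi(Z^c(m\wedge\tau\wedge\tau_0))$ is a bounded submartingale. Call its limit $L$.

We have $Z^c(n)\ge-O(\sqrt{a(n)})$, and the increments of $Z^c$ are $O(\sqrt{a(n)})$. Therefore $L\le\bar\Phi(-2c)$ for large $n$.

We claim that $L\le\Delta_\tau(X(\tau))$ on $\mathcal S^c$. If $\tau_0=\infty$, this is (3.8). If $\tau_0<\tau$, then $\rho(X(\tau_0))\le-c\sqrt{a(\tau_0)}/2$. Apply (3.5) with zero noise, starting the products $\Pi_j$ at $\tau_0$. The function $\tilde\lambda(X(i))$ is bounded, and is at least $\lambda/2$ outside an initial time interval of length at most $T+1$. Hence

$$\rho(X(\tau))/\Pi_\tau=\rho(X(\tau_0))+O(a(\tau_0))<0.$$

Thus $W(X(\tau))=0$ and $\Delta_\tau(X(\tau))=1$, which proves the claim.

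By (3.6), it follows that

$$\bar\Phi(Z^c(n))\le EL\le\bar\Phi(-2c)P(\mathcal S)+o(P_n).$$

On $\mathcal S$, the iterates either remain in $U$ or reach $C_-$. In the latter case they converge to the other equilibrium with conditional probability $1-o(1)$, by Lemma 2.3(i). Together with (3.7), this gives

$$Q_n(x)\ge\Big(\frac{e^{-c\rho(x)}}{\bar\Phi(-2c)}-o(1)\Big)P_n.\tag{3.10}$$

Letting $n\to\infty$ and then $c\downarrow0$ in (3.9) and (3.10) proves the theorem. □

**Corollary 3.6.** *(i) If $k(n)-\kappa=o(a(n))$, then (1.4) holds uniformly on compact subsets of $R$. This applies to $a(n)=c(n+1)^{-\alpha}$ with $\alpha=1$ or $0<\alpha<1/2$. For all stepsizes satisfying (2.1), (1.4) holds with $W_n$ in place of $W$ in the exponent.*

*(ii) Let $s$ be a gate with unstable eigenvalue $\lambda$. Suppose that $x_n\in O$, $x_n\to s$ and $\operatorname{dist}(x_n,\partial O)/\sqrt{a(n)}\to z<\infty$. Then*

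$$Q_n(x_n)\to2\bar\Phi\Big(\frac{z\sqrt{\kappa+2\lambda}}{\sigma(s)}\Big).$$

**Proof.** Part (i) follows from (3.1), (2.4) and $\bar\Phi(z)\sim\Phi'(z)/z$ as $z\to\infty$. For (ii), use $A(s)=1$, $\rho_n=(1+o(1))\rho$ and $\|\nabla\rho(s)\|=\sqrt{\kappa+2\lambda}/\sigma(s)$. □

## 4. Conclusions

Theorem 3.1 gives a lower bound on the lock-in probability that holds for every noise satisfying (1.2), and exhibits noises for which the failure probability is asymptotically as large as the bound allows. We end with two remarks.

**Remarks.** **(i)** The extremal noise is simple. It takes fair steps of maximal size, normal to the level sets of $W_n$, and switches off once the iterate has crossed the boundary. The switching accounts for the factor 2 in (3.1), as in the reflection principle. Corollary 3.6(ii) gives the corresponding safety margin. Near a gate, the distance from $\partial O$ that is asymptotically necessary and sufficient to guarantee lock-in with probability $1-\epsilon$ is

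$$\sigma(s)\sqrt{\frac{a(n)}{\kappa+2\lambda}}\;\Phi^{-1}(1-\epsilon/2).$$

This expression does not involve the dimension.

**(ii)** Our noise hypothesis is that of [5], but the exact formula needs assumptions that [5] does not make: a smooth drift, monotone stepsizes satisfying (2.1), and escape through a gate. It does not cover the null set $O_1\setminus R$, or optimal paths that approach cycles or equilibria with several unstable directions. When $\kappa=0$, it also excludes points with $W(x)=W(x^*)$. In these cases we have proved only the logarithmic bound of Lemma 3.2.
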